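# The Limits of Distance-Based Phylogenetic Reconstruction Along Long Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every distance is observed with error at most $\varepsilon$, efficient methods reconstruct every edge of the true tree longer than $2\varepsilon$. We study how far this guarantee extends to quartets whose internal path is long but may consist of short edges. On $n$ taxa, both NJ and ADDTREE can resolve such a quartet wrongly when its path has length of order $n\varepsilon$. For $n\ge16$, no method at all recovers every quartet of length $4\varepsilon$, so the optimal $l_\infty$ radius for paths is exactly $\frac14$. Unless P = NP, no polynomial-time method has radius above $\frac3{14}$. Every radius below $\frac15$ can be attained in quasi-polynomial time. When the guarantee is stated in terms of observed rather than true path lengths, our hardness bound and our quasi-polynomial method meet at $3\varepsilon$.

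**Key Words.** Phylogenetic reconstruction, Neighbor-joining, Quartets, Lower bounds.

## 1. Introduction

A distance-based method receives noisy estimates of the distances between species and must infer the tree relating them. Atteson [A] measured such a method by the largest error it tolerates, as a multiple of the length of the edge to be found. He showed that this *edge radius* cannot exceed $\frac12$, and that the ADDTREE method of Sattath and Tversky [ST] attains $\frac12$ when ties are suitably scored. He bounded the edge radius of the NJ method of Saitou and Nei [SN] by $\frac14$, which Mihaescu, Levy, and Pachter [MLP] proved exact. Gronau and Moran [GM] attain $\frac12$ in quadratic time. Further guarantees for long edges appear in [BM] and [DMR].

These guarantees weaken as species are added. New species subdivide the long edges, and in a densely sampled tree there may be none left. Yet two pairs of species that were separated by a long edge are still separated by a long path, and their six distances determine their relationship as clearly as before. It is natural to ask that the output tree contain all such relationships.

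We prove three limits on this extension of Atteson's results. It fails for the two methods that he analyzed. For arbitrary methods it costs a factor of exactly two. Finally, in contrast to the case of edges, attaining the best possible guarantee is NP-hard.

Section 2 fixes notation. Section 3 states the results and relates them to earlier work. The proofs occupy Sections 4–7.

## 2. Some Notation

Trees have their leaves labeled by a set $L$ of $n$ taxa, and $P_{a,b}$ is the path between $a$ and $b$. A tree $T$ *induces* the quartet $ab|cd$ if $P_{a,b}$ and $P_{c,d}$ have no common vertex. It induces at most one of the three quartets on any four taxa.

A *distance matrix* is a symmetric nonnegative matrix indexed by $L$ with zero diagonal. A *method* maps distance matrices to trees. A *weighted tree* $\tau$ has nonnegative edge lengths, and its matrix $D^\tau$ of leaf distances is called *additive*. We write $\hat D$ for the observed matrix and call $\|\hat D-D^\tau\|_\infty=\max_{i,j}|\hat D_{ij}-D^\tau_{ij}|$ the *error*.

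Any weighted tree can be made binary by inserting edges of length zero. Giving these edges a sufficiently small positive length does not affect any of our bounds on radii or thresholds.

DEFINITION 1. For a symmetric matrix $M$, let
$$\beta_M(ab|cd)=\tfrac12\big(\min(M_{ac}+M_{bd},\,M_{ad}+M_{bc})-M_{ab}-M_{cd}\big).$$
We call $\beta_{D^\tau}(q)$ the *length* of the quartet $q$ in $\tau$, and $\beta_{\hat D}(q)$ its *support*.

This quantity goes back to Buneman [Bu]. If $\tau$ induces $ab|cd$, the length is the distance between $P_{a,b}$ and $P_{c,d}$. Otherwise it is at most zero. For all $M$ and $M'$,
$$|\beta_M(q)-\beta_{M'}(q)|\le2\|M-M'\|_\infty. \tag{1}$$

## 3. Discussion

### 3.1. Finding Long Paths

We consider two guarantees, one referring to the true tree and one to the data.

DEFINITION 2. A method has *path radius* $\alpha$ if, for all $\tau$ and $\hat D$, its output on $\hat D$ induces every quartet $q$ with
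$$\|\hat D-D^\tau\|_\infty<\alpha\,\beta_{D^\tau}(q).$$
It has *support threshold* $\kappa$ if, for all $\tau$ and $\hat D$, its output induces every quartet $q$ with
$$\beta_{\hat D}(q)>\kappa\,\|\hat D-D^\tau\|_\infty.$$

A tree that induces all quartets across a split contains that split. Hence path radius $\alpha$ implies edge radius $\alpha$, and Atteson's bound gives $\alpha\le\frac12$. In the other direction we have the following observation, which is the argument used for whole trees by Erdős et al. [ESSW].

LEMMA 1. *Support threshold $\kappa$ implies path radius $1/(\kappa+2)$. A method that returns a weighted tree whose $l_\infty$ distance from $\hat D$ is at most $c$ times the minimum has support threshold $2c$.*

PROOF. Let $\varepsilon$ be the error. By (1), a quartet of length above $(\kappa+2)\varepsilon$ has support above $\kappa\varepsilon$. Also by (1), a quartet of support above $2c\varepsilon$ has positive length in every tree within $c\varepsilon$ of $\hat D$. □

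Thus the nearest tree has path radius at least $\frac14$, and the 3-approximation of Agarwala et al. [ABF⁺] has path radius at least $\frac18$. Although NJ and ADDTREE have good guarantees for edges, they have none for paths.

THEOREM 1. *For every $n\ge30$ there are a weighted binary tree and a distance matrix with error $\varepsilon>0$ on which NJ and ADDTREE each resolve wrongly a quartet of length at least $(n-28)\varepsilon/8$. In particular, neither has a positive path radius. For ADDTREE this holds whatever scores between 0 and 1 are given to ties.*

PROOF. See Section 4. □

### 3.2. The Best Possible Radius

For edges, the bound $\frac14$ obtained from the nearest tree can be doubled by using other methods. For paths it cannot be improved.

THEOREM 2. *For every $n\ge16$ there is a distance matrix $\hat D$ with the following property. For every tree $T$ there is a weighted tree $\tau$ with $\|\hat D-D^\tau\|_\infty\le1$ having a quartet of length 4 that $T$ does not induce. Hence the largest path radius of any method is $\frac14$, and the smallest support threshold is 2.*

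PROOF. See Section 5. □

The bound $\frac12$ in [A] comes from two trees that fit the same data and disagree about one quartet. By (1), no such argument works for quartets longer than $2\varepsilon$. We use instead a family of trees, each contributing one long quartet, such that no tree induces all of these quartets. The incompatibility comes from the way a cycle must fold when it is mapped into a tree. The same phenomenon underlies the distortion lower bound of Rabinovich and Raz [RR].

### 3.3. Finding Long Paths Efficiently

The nearest tree is NP-hard to find, even approximately [ABF⁺]. This alone does not limit methods that are judged only on topology, and indeed the optimal edge radius is attained in polynomial time. Deciding whether arbitrary quartets are compatible is also NP-hard [S]. Our quartets, however, all have large support in a single matrix that is close to additive. We show that the problem remains hard.

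THEOREM 3. *Suppose that a method has path radius $\alpha>\frac3{14}$, or support threshold $\kappa<3$. Then 3-SAT with $m$ clauses can be decided in polynomial time with one call to the method on $O(m)$ taxa. In particular, the method does not run in polynomial time unless P = NP.*

PROOF. See Section 6. □

Under the exponential time hypothesis, 3-SAT cannot be decided in time $2^{o(m)}$ [IPZ], so such a method cannot run in time $2^{o(n)}$. The next result shows how little room Theorem 3 leaves.

THEOREM 4. *For every fixed $\kappa>3$ there is a method with support threshold $\kappa$, and hence path radius $1/(\kappa+2)$, whose running time on rational inputs is $n^{O(\log n)}$ times a polynomial in the input length. Support threshold 4 and path radius $\frac16$ are attained in polynomial time.*

PROOF. See Section 7. □

Suppose that 3-SAT has no quasi-polynomial algorithm. Then the infimum of the support thresholds attainable in quasi-polynomial time is exactly 3, against 2 with unlimited time. The corresponding supremum of path radii lies between $\frac15$ and $\frac3{14}$, against $\frac14$. We have not closed this last gap, nor determined the best constants for polynomial time.

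## 4. The Neighbor-Joining Methods

### 4.1. The Example

Both methods maintain a matrix $M$ on $r$ clusters of taxa, starting from $\hat D$. At each step they select two clusters, unite them, and average the two corresponding rows. Every cluster formed is one side of a split of the output.

NJ selects a pair minimizing
$$S_{i,j}=(r-2)M_{ij}-\sum_kM_{ik}-\sum_kM_{jk}.$$
ADDTREE selects a pair $i,j$ of largest score. For each pair $k,l$ of other clusters, $i,j$ *wins* if $\beta_M(ij|kl)>0$, *loses* if another quartet on these four clusters has positive $\beta_M$, and ties otherwise. A win scores 1 and a loss scores 0.

Take the taxa $1,\dots,n$, and for $i\ne j$ put
$$D_{ij}=|i-j|+4,\qquad \hat D_{ij}=|i-j|+8\cdot\mathbf 1[i-j\text{ is odd}].$$
The matrix $D$ is additive on a caterpillar with internal edges of length 1, and the error is $\varepsilon=4$. We show that both methods move inward from the ends, collecting odd and even taxa separately.

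Give each cluster $i$ a random representative $X_i$, independently of the other clusters. When two clusters are united, choose one of their representatives by a fair coin. Let $\Lambda_{ij}=\mathbf E|X_i-X_j|$. Call a state *regular* if its clusters can be numbered $1,\dots,r$ so that:

(a) Clusters $3,\dots,r-2$ are single consecutive taxa, in increasing order.

(b) Clusters 1 and 2 partition the smaller taxa by parity, and clusters $r-1$ and $r$ partition the larger taxa by parity. Parity alternates along $1,\dots,r$.

(c) $\Lambda_{13}\le4$ and $\Lambda_{23}\le3$, and symmetrically at the other end.

The initial state is regular. In a regular state, $M_{ij}=\Lambda_{ij}+8\cdot\mathbf 1[i-j\text{ is odd}]$, and $\Lambda_{i,i+2}\le4$ for all $i$. We call $\{1,3\}$ and $\{r-2,r\}$ the *end pairs*.

LEMMA 2. *In a regular state with $r\ge27$, the matrix $\Lambda$ is additive on the caterpillar with leaf order $1,\dots,r$. The edge separating $\{1,\dots,k\}$ from the rest has length $l_k=1$ for $3\le k\le r-3$, while $l_2,l_{r-2}\in[1,3]$. Uniting an end pair gives another regular state.*

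PROOF. For each choice of representatives, the matrix $|X_i-X_j|$ is additive on this caterpillar. Its first internal edge has length $X_3-\max(X_1,X_2)$, which lies between 1 and $X_3-X_2$. The last internal edge is symmetric, and the others have length 1. Taking expectations gives the claims about $\Lambda$.

After uniting 1 and 3, use the order $2,\{1,3\},4,5,\dots$. Conditions (a) and (b) hold. The two quantities in (c) are at most $3+1=4$ and $(5+1)/2=3$. The other end is symmetric. □

### 4.2. Sattath and Tversky's Method

LEMMA 3. *In a regular state with $r\ge27$, ADDTREE selects an end pair.*

PROOF. Consider four clusters. Unless there are two of each parity, the parity term contributes equally to the three sums $M_{ab}+M_{cd}$, so the pairing induced by the caterpillar wins.

If there are two of each parity, the pairing by parity has an advantage of 16. It therefore wins if it agrees with the caterpillar. It also wins if one of its pairs has the form $\{i,i+2\}$, because by the triangle inequality its disadvantage in $\Lambda$ is then at most $2\Lambda_{i,i+2}\le8$.

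It follows that $\{1,3\}$ loses against $\{2,l\}$ for odd $l\ge5$ and wins in all other cases. So it has $\lceil r/2\rceil-2$ losses and no ties. We show that any pair $i<j$ other than an end pair has more losses.

1. Suppose that $i$ and $j$ have different parities. Fix clusters $i'=i\pm2$ and $j'=j\pm2$. The pair loses against $\{i',l\}$ for each $l\neq j$ with the parity of $j$. It also loses against $\{j',k\}$ for each $k\neq i$ with the parity of $i$. These are $r-3$ distinct losses.

2. Suppose that they have the same parity, and let $l$ be another cluster of that parity. The pair loses against $\{i+1,l\}$. If $j\ge i+4$, it also loses against $\{i+3,l\}$. If $j=i+2$, then $i>1$ and $j<r$. In that case it loses against $\{i-1,l\}$ when $l>j$, and against $\{j+1,l\}$ when $l<i$. This gives at least $2(\lfloor r/2\rfloor-2)\ge r-5$ losses.

Both counts exceed $\lceil r/2\rceil-2$. □

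### 4.3. Saitou and Nei's Method

LEMMA 4. *In a regular state with $r\ge27$, NJ selects an end pair.*

PROOF. The criterion is linear in $M$. As in [A, Lemma 10], a split of weight $w$ contributes $-2w$ to $S_{i,j}$ if it separates $i$ from $j$. Otherwise it contributes $-2w$ times the size of the side containing neither. Hence, for $i<j$ and up to an additive constant, $-S_{i,j}/2=G(i,j)+B(i,j)$, where
$$G(i,j)=\sum_{k=2}^{i-1}(k-1)l_k+\sum_{k=j}^{r-2}(r-k-1)l_k.$$
The term $B(i,j)$ is zero for pairs of different parity. For pairs of equal parity it is $8(c-1)$, where $c$ is the number of clusters of the other parity. The nonzero values of $B$ are at least $4(r-3)$ and differ by at most 8.

By reflection, it suffices to compare $\{1,3\}$ with pairs satisfying $i+j\le r+1$, so that $i\le r/2$. The function $G$ is nonincreasing in $j$. For $i=1$,
$$G(1,2)\le G(1,3)+3(r-3),\qquad G(1,5)\le G(1,3)-(r-4).$$
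For $2\le i\le r/2$, since $k-1\le r-k-1$ whenever $k\le r/2$,
$$G(i,i+1)-G(1,3)=\sum_{k=2}^{i-1}(k-1)l_k-\sum_{k=3}^{i}(r-k-1)\le3.$$
Consequently,
$$G(i,i+2)=G(i,i+1)-(r-i-2)\le G(1,3)-(r/2-5).$$

Relative to $\{1,3\}$, a pair of different parity gains at most $3(r-3)$ in $G$ and loses at least $4(r-3)$ in $B$. Any other pair of equal parity loses at least $r/2-5>8$ in $G$ and gains at most 8 in $B$. □

PROOF OF THEOREM 1. By Lemmas 2–4, the first $n-26$ steps of either method unite end pairs. One end, say the left, receives $t\ge(n-26)/2$ of these steps. The odd taxa among $1,\dots,t+2$ then form a cluster. This cluster contains 1 and exactly one of $t+1,t+2$, but not 2. So the output contradicts the true quartet $\{1,2\}|\{t+1,t+2\}$, whose length is $t-1\ge(n-28)\varepsilon/8$. □

## 5. Arbitrary Methods

### 5.1. Two Tools

A *square* is a graph on the taxa formed as follows. There are four terminals $t_s$, indexed modulo 4. *Side* $s$ consists of one or more paths from $t_s$ to $t_{s+1}$, called *chains*. Distinct chains meet only at terminals. Sides $s$ and $s+2$ are *opposite*. We call the edges of a square *links*, to distinguish them from the edges of trees.

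LEMMA 5. *For any square and any tree $T$ on its taxa, there are a vertex $z$ of $T$ and two opposite sides such that each chain on these sides has a link $\{x,y\}$ with $z\in P_{x,y}$.*

PROOF. The tree cannot induce both $t_0t_1|t_2t_3$ and $t_1t_2|t_3t_0$. So, for some $s$, a vertex $z$ lies on both $P_{t_s,t_{s+1}}$ and $P_{t_{s+2},t_{s+3}}$. The union of the paths $P_{x,y}$ over the links of a chain is connected, and therefore contains the path between the chain's terminals. □

Throughout Sections 5 and 6, **matrices are written with 4 subtracted from every off-diagonal entry.** This does not change lengths, supports, or errors.

LEMMA 6. *Let $p$ map the taxa to points of a metric tree, and let $h_x$ be a real number for each taxon $x$. Let $\mathcal C$ be a family of sets of taxa, any two nested or disjoint, with weights $w_C\ge0$. Suppose that $p$ is constant on each $C\in\mathcal C$ and that $\sum_{C\ni x}w_C\le h_x+1$ for every $x$. Then*
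$$D_{xy}=\operatorname{dist}(p(x),p(y))+h_x+h_y-2\sum_{C\ni x,y}w_C \tag{2}$$
*is additive.*

PROOF. For each $C$, starting with the largest, add a new edge of length $w_C$. Attach it at the far end of the edge of the smallest set properly containing $C$, or at $p(C)$ if there is no such set. Attach each taxon $x$ in the same way, below the smallest set containing it or at $p(x)$, by an edge of length $2+h_x-\sum_{C\ni x}w_C>0$. Discard the parts not spanned by the taxa. The resulting distances are (2) plus 4. □

### 5.2. The Lower Bound

PROOF OF THEOREM 2. Arrange the taxa $0,\dots,n-1$ on a cycle, regarded as a square with terminals $0,4,8,12$. Let $\rho$ denote distance along the cycle, and put
$$\hat D_{xy}=\begin{cases}-1&\text{if }\rho(x,y)=1,\\ 0&\text{if }\rho(x,y)\in\{2,3\},\\ 1&\text{if }\rho(x,y)\ge4.\end{cases}$$
Given $T$, Lemma 5 supplies links $e=\{i,i+1\}$ and $e'=\{j,j+1\}$ on opposite sides such that $T$ does not induce $e|e'$. These links are at distance at least 4 along the cycle. In particular, $C=\{i-1,\dots,i+2\}$ and $C'=\{j-1,\dots,j+2\}$ are disjoint.

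Apply Lemma 6 with $p$ constant, with $h=1$ on $e\cup e'$, and with $h=0$ elsewhere. Give $C$ and $C'$ weight $\frac12$, and give $e$ and $e'$ weight $\frac32$. Up to exchanging the two links, the nonzero entries of $D$ are the following.

| Pair | $D$ | $\hat D$ |
|---|---|---|
| $\{i,i+1\}$ | $-2$ | $-1$ |
| $\{i-1,i+2\}$ | $-1$ | $0$ |
| one taxon in $e$, one outside $C\cup e'$ | $1$ | $0$ or $1$ |
| one taxon in $e$, one in $e'$ | $2$ | $1$ |

All entries of $\hat D$ lie in $[-1,1]$, so $\|\hat D-D\|_\infty\le1$. Moreover, $\beta_D(e|e')=\frac12(4+4)=4$.

Taking $T$ to be the output of a method on $\hat D$ shows that its path radius is at most $\frac14$. The remaining assertions follow from Lemma 1. □

The failure need not be confined to one quartet. For $n=16$ the proof uses 32 trees. Replace each taxon by $k$ identical copies, and apply the argument to a random choice of one copy of each. By averaging, any output misses at least $k^4/32$ quartets of length 4 in one of these trees. This is a constant fraction of all its quartets.

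## 6. Efficient Methods

### 6.1. Encoding a Formula

Fix a 3-SAT formula with $m$ clauses and an integer $N\ge2$. A *segment* is a path of $2N$ links, including its endpoints, labeled by a literal. We build a square as follows.

1. Sides 0 and 1 each have one chain for every variable. The chain consists of two segments, labeled by the variable and by its negation.
2. Sides 2 and 3 each have one chain for every clause. The chain consists of three segments, labeled by the literals of the clause.

There are $O(Nm)$ taxa. Two segments *conflict* if they lie on opposite sides and have complementary labels. A *conflict pair* consists of one taxon from each of two conflicting segments. A *conflict quartet* $e|e'$ consists of one link from each.

Let $\rho$ denote graph distance in the square. A path between opposite sides traverses a whole chain, so every conflict pair has $\rho\ge4N\ge8$.

LEMMA 7. *If some tree induces all conflict quartets, then the formula is satisfiable.*

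PROOF. Take $z$ and two opposite sides from Lemma 5. One of these sides carries the variables and the other the clauses. In each of their chains, choose a segment containing a link whose path passes through $z$. No two chosen segments conflict, since otherwise a conflict quartet would not be induced.

Assign each variable so that its chosen label is true. The chosen label of a clause is not complementary to the chosen label of any variable, so it is true as well. □

LEMMA 8. *Suppose that the formula is satisfiable, and let $R>0$. There is a map $p$ from the taxa to a star with four legs of length $R$ such that:*

(a) *side $s$ is mapped into legs $s$ and $s+1$;*

(b) *the ends of each link are mapped at most $R/N$ apart;*

(c) *the members of each conflict pair are mapped at least $R$ apart.*

PROOF. Fix a satisfying assignment. In every chain choose one segment with a true label and call it active. For a chain on side $s$, space the taxa of the active segment evenly from the tip of leg $s$ to the tip of leg $s+1$. Put the earlier taxa of the chain at the first tip and the later taxa at the second. This gives (a) and (b).

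Of two conflicting segments, at least one is inactive and so lies entirely at a tip. The other is mapped into two other legs, which gives (c). □

### 6.2. Making the Conflict Quartets Long

Define $\hat D$, which depends only on the formula and on $N$, by
$$\hat D_{xy}=\begin{cases}-1&\text{if }\rho(x,y)=1,\\ -\frac13&\text{if }2\le\rho(x,y)\le3,\\ \frac13&\text{if }4\le\rho(x,y)\le7,\\ \frac53&\text{if }\{x,y\}\text{ is a conflict pair},\\ 1&\text{otherwise.}\end{cases} \tag{3}$$

LEMMA 9. *Suppose that the formula is satisfiable. For each conflict quartet $q$ there is an additive matrix $D$ with $\beta_D(q)=\frac{14}3$ and $\|\hat D-D\|_\infty\le1+10/N$.*

PROOF. The idea is to start from Lemma 8 and pull the two links of $q$ out to distance $\frac43$ from the center. Nearby taxa are attached to the new branches in two stages, which keeps every distance within its allowed range.

Let $q=e|e'$. Take $p$ from Lemma 8 with $R=\frac23$, and put $\eta=2/(3N)$. Fix $u\in e$ and $u'\in e'$. Let $B_k$ be the set of taxa within graph distance $k$ of $e$, and define $B'_k$ likewise for $e'$. The sets $B_3$ and $B_3'$ are disjoint.

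Modify $p$ by moving all of $B_3$ to $p(u)$ and all of $B_3'$ to $p(u')$. No taxon moves by more than $4\eta$. Write $|\cdot|$ for distance from the center, and set
$$\lambda=\tfrac43-|p(u)|,\qquad \lambda'=\tfrac43-|p(u')|.$$
Both numbers lie in $[\frac23,\frac43]$.

Put $h=\lambda$ on $e$, $h=\lambda'$ on $e'$, and $h=0$ elsewhere. Give the sets $e$, $B_1$, $B_3$ the weights $1+\lambda/2$, $\lambda/4$, $\lambda/4$, respectively. Give $e'$, $B_1'$, $B_3'$ the same weights with $\lambda'$ in place of $\lambda$. Lemma 6 yields an additive matrix, which we write as
$$D_{xy}=\operatorname{dist}(p(x),p(y))+\delta_{xy}.$$
We check its entries in three cases.

1. *Suppose that $x\in e$ and $y\in e'$.* By Lemma 8(a), $D_{xy}=|p(u)|+|p(u')|+\lambda+\lambda'=\frac83$. Since $\hat D_{xy}=\frac53$, the error is 1.

2. *Suppose that $\rho(x,y)\ge8$ and case 1 does not apply.* No weighted set contains both taxa, because $B_3$ and $B_3'$ have diameter at most 7. At most one of the two taxa has $h\ne0$. Hence $0\le D_{xy}\le\frac43+\frac23=2$, which suffices when $\hat D_{xy}=1$. For a conflict pair, Lemma 8(c) also gives $D_{xy}\ge\frac23-8\eta$, so the error is at most $1+8\eta$.

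3. *Suppose that $\rho(x,y)\le7$.* Then $\operatorname{dist}(p(x),p(y))\le15\eta$, and it suffices to show that $|\delta_{xy}-\hat D_{xy}|\le1$. The terms belonging to $e$ and those belonging to $e'$ can both be present only in case 1, so assume that only the former occur.

   If $\{x,y\}=e$, then $\delta_{xy}=-2$. If $x\in e$ and $y\notin e$, then $\delta_{xy}$ is $0$, $\lambda/2$, or $\lambda$, according as $y$ lies in $B_1$, in $B_3-B_1$, or outside $B_3$. If neither taxon is in $e$, then $\delta_{xy}$ is $-\lambda$ when both lie in $B_1$, and is $-\lambda/2$ or $0$ otherwise. Since $B_1$ has diameter at most 3 and $\lambda\le\frac43$,
$$\delta_{xy}\in\begin{cases}[-2,0]&\text{if }\rho(x,y)=1,\\ [-\frac43,\frac23]&\text{if }2\le\rho(x,y)\le3,\\ [-\frac23,\frac43]&\text{if }4\le\rho(x,y)\le7.\end{cases}$$
   These are the intervals of radius 1 about the values in (3).

The error is thus at most $1+15\eta=1+10/N$. Both links have $D=-2$, so case 1 gives $\beta_D(q)=\frac12(\frac{16}3+4)=\frac{14}3$. □

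PROOF OF THEOREM 3. Suppose that the method has path radius $\alpha>\frac3{14}$. Fix $N$ with $1+10/N<14\alpha/3$. Run the method on (3), and accept if its output induces all conflict quartets.

If we accept, the formula is satisfiable by Lemma 7. Conversely, suppose that it is satisfiable, and let $q$ be a conflict quartet. The guarantee of the method, applied to the tree of Lemma 9, forces the output to induce $q$. The input is the same for every $q$, so we accept.

Now suppose that the method has support threshold $\kappa<3$. Fix $N$ with $\kappa(1+1/N)<3$. Use instead the matrix $\hat D$ that equals $-1$ on links, 2 on conflict pairs, and 1 elsewhere. Every conflict quartet has support 3.

If the formula is satisfiable, take $p$ from Lemma 8 with $R=1$, and let $D_{xy}=\operatorname{dist}(p(x),p(y))$. This additive matrix has entries in $[0,1/N]$ on links, in $[1,2]$ on conflict pairs, and in $[0,2]$ elsewhere. The error is at most $1+1/N$, so the output induces all conflict quartets. Lemma 7 again gives the converse. □

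## 7. Approaching the Threshold

### 7.1. From Heights to Trees

Regard the true tree $\tau$ as a metric space. Write $D=D^\tau$, and suppose that the error is at most $\varepsilon$. For a point $v$ of $\tau$, let $h^v_i$ be the distance from $v$ to taxon $i$. A vector $\hat h$ has *width* $W$ if, for some $v$, all the differences $h^v_i-\hat h_i$ lie in one interval of length $W\varepsilon$. The methods of [ABF⁺] and [GM] work with a row of $\hat D$, which has width 2.

A rooted tree satisfies the *triple* $cd|a$ if $a$ does not descend from the last common ancestor of $c$ and $d$. We use the polynomial-time algorithm of Aho et al. [ASSU], which finds a rooted tree satisfying a given set of triples or reports that none exists.

LEMMA 10. *From $\hat D$ and $\hat h$ alone, one can compute in polynomial time a tree with the following property. If $\hat h$ has width $W$, then the tree induces every quartet of support above $(2+W)\varepsilon$.*

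PROOF. Write each quartet of positive support as $ab|cd$, with the pairs named so that
$$\hat h_c+\hat h_d-\hat D_{cd}\ \ge\ \hat h_a+\hat h_b-\hat D_{ab}. \tag{4}$$
Associate with it the triples $cd|a$ and $cd|b$, which together imply the quartet. Sort these quartets by decreasing support. Find the longest initial segment whose triples can all be satisfied, and output a tree satisfying them.

It suffices to show that $\tau$, rooted at $v$, satisfies the triples of each quartet of support $\beta>(2+W)\varepsilon$. Put $E=\hat D-D$. By Definition 1, the length $w$ of such a quartet satisfies
$$w\ge\beta-\varepsilon+\tfrac12(E_{ab}+E_{cd})>0.$$
Suppose that one of its triples fails. Then the path from $v$ to $P_{a,b}$ meets $P_{c,d}$, so $\operatorname{dist}(v,P_{a,b})\ge\operatorname{dist}(v,P_{c,d})+w$. Since $h^v_a+h^v_b-D_{ab}=2\operatorname{dist}(v,P_{a,b})$, and likewise for $c,d$,
$$(h^v_a+h^v_b-\hat D_{ab})-(h^v_c+h^v_d-\hat D_{cd})\ \ge\ 2w-E_{ab}+E_{cd}\ \ge\ 2\beta-4\varepsilon\ >\ 2W\varepsilon.$$
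Replacing $h^v$ by $\hat h$ changes the left side by at most $2W\varepsilon$. This contradicts (4). □

### 7.2. Finding the Heights

The next lemma adapts Yannakakis's protocol [Y] for separating a clique from an independent set.

LEMMA 11. *Given a graph on $n$ vertices, one can list in time $n^{O(\log n)}$ a family of vertex sets with the following property. Let $I$ be an independent set. Let $U$ be a set partitioned into classes so that vertices in different classes are adjacent. Then some listed set $Y$ is disjoint from $I$ and contains all of $U$, except possibly for members of one class.*

PROOF. We define a family $\mathcal F(X)$ for the subgraph induced by $X$, starting from $\mathcal F(\varnothing)=\{\varnothing\}$. Let $\Gamma(x)$ be the set of neighbors of $x$ in $X$, and let $H=\{x\in X:|\Gamma(x)|\ge|X|/3\}$. The family consists of:

1. the set $H$;
2. the sets $\Gamma(x)\cup Y$, for $x\in H$ and $Y\in\mathcal F(X-\Gamma(x))$;
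3. the members of $\mathcal F(\Gamma(x)\cup\Gamma(y))$, for $x,y\in X-H$.

Each recursive call is on at most $2|X|/3$ vertices, which gives the time bound.

We prove the property for $I\cap X$ and $U\cap X$ by induction. If some $x\in H$ lies in $I$, then $\Gamma(x)$ avoids $I$, and a set of the second kind works. Otherwise $H$ avoids $I$. Then $H$ itself works, unless $(U\cap X)-H$ contains vertices $x,y$ in different classes. In that event $U\cap X\subseteq\Gamma(x)\cup\Gamma(y)$, and a set of the third kind works. □

LEMMA 12. *Fix $\eta>0$ with $1/\eta$ an integer. Given $\hat D$ and a bound $\varepsilon>0$ on the error, one can list, with $n^{O(\log n)}$ arithmetic operations, a set of vectors one of which has width $1+2\eta$.*

PROOF. Scale so that $\varepsilon=1$. For the analysis, subdivide each edge of $\tau$ of length at most 5 into pieces of length at most $\eta$. Call the old and new vertices *nodes*. We first find rough lower estimates of the heights from every node. We then improve them in all branches but one, and finally combine the estimates from two adjacent nodes.

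*Rough estimates.* For a leaf $a$, list the vector $\hat h_i=\max(\hat D_{ai}-1,0)$. An old internal vertex $u$ is the median of three leaves $a,b,c$, and
$$h^u_i=\max(D_{ia}-h^u_a,\ D_{ib}-h^u_b),\qquad h^u_a=\tfrac12(D_{ab}+D_{ac}-D_{bc}),$$
with a symmetric formula for $h^u_b$. Substituting $\hat D$ for $D$ estimates $h^u$ to within $\frac52$. For every triple of taxa, list this estimate minus $\frac52$, and also this estimate minus 5. For every leaf, also list its row of $\hat D$ minus 5.

Each node is within $\frac52$ of an old vertex. So for each node $v$, some listed vector has all its *deficits* $x_i=h^v_i-\hat h_i$ in $[0,10]$. If $v$ is old, they can be taken in $[0,5]$, with $x_v=0$ when $v$ is a leaf.

*Improvement.* Given $\hat h$, form the graph in which distinct taxa $i,j$ are adjacent when
$$\hat D_{ij}\ge\hat h_i+\hat h_j+1+2\eta.$$
Replace $\hat h$ by all the vectors $\hat h+\eta\mathbf 1_Y$, where $Y$ ranges over the family of Lemma 11. Do this for $20/\eta$ rounds. The list then has size $n^{O(\log n)}$.

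Fix a node $v$, and group the taxa by the branch at $v$ that contains them. The set $I=\{i:x_i<\eta\}$ is independent, since $\hat D_{ij}\le h^v_i+h^v_j+1$. Members of $U=\{i:x_i\ge1+\eta\}$ in different branches are adjacent, since for them $\hat D_{ij}\ge h^v_i+h^v_j-1$. Thus in each round some choice of $Y$ keeps all deficits nonnegative and lowers by $\eta$ the deficit of every member of $U$ outside one exceptional branch.

Follow these choices. At most one branch is exceptional in more than half of the rounds. Deficits start at most 10 and never increase, so in every other branch they end below $1+\eta$. Call the resulting vector $\hat h^v$. Let $v$ point to its neighbor in the one branch where this bound may fail, or to any neighbor if there is no such branch.

*Combination.* A tree has more nodes than edges, so two adjacent nodes $v,w$ point to each other. Let their edge have length $t$ and midpoint $z$. Let $A$ and $B$ be the taxa on the sides of $v$ and $w$, respectively. Then $\hat h^v$ has deficits below $1+\eta$ on $A$, and $\hat h^w$ has deficits below $1+\eta$ on $B$.

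If $t\le\eta$, the coordinatewise maximum of the two vectors lies between $h^z-t/2-1-\eta$ and $h^z+t/2$. It therefore has width $1+2\eta$.

Otherwise $t>5$ and both nodes are old. On $A$ we then have $\hat h^w\ge h^w-5>h^v\ge\hat h^v$, and symmetrically on $B$. The coordinatewise minimum therefore lies between $h^z-t/2-1-\eta$ and $h^z-t/2$, and has width $1+\eta$.

It remains to list the maximum and the minimum of every pair of vectors. □

PROOF OF THEOREM 4. Lemma 10, applied to a row of $\hat D$, gives a tree $T_0$ in polynomial time. This method has support threshold 4.

Define the *defect* of a tree to be the largest positive support of a quartet that it does not induce, or zero if there is none. The defect is computable in polynomial time. Let $b$ be the defect of $T_0$, and let $\varepsilon_0$ be the true error, so that $b\le4\varepsilon_0$. If $b=0$, output $T_0$.

Otherwise apply Lemma 12 with each of the values $\varepsilon=(1+k\eta)b/4$, for $0\le k\le1/\eta$, and apply Lemma 10 to every vector obtained. Output a tree of least defect among the resulting trees and $T_0$.

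If $b\le3\varepsilon_0$, then $T_0$ already has defect at most $3\varepsilon_0$. Otherwise $b/4\le\varepsilon_0<b/3$, so one of the values tried satisfies $\varepsilon_0\le\varepsilon\le(1+\eta)\varepsilon_0$. Some candidate then has defect at most $(3+2\eta)(1+\eta)\varepsilon_0$. For sufficiently small $\eta$ this is at most $\kappa\varepsilon_0$. The statements about path radii follow from Lemma 1. □
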